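# Deep ReLU networks under the ReLU integral probability metric: exact rates and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU integral probability metric (ReLU-IPM) compares two distributions through a single ReLU neuron. We ask how far apart the two means of a deep ReLU network can be when the two means of every single neuron are within $\epsilon$. For every nonconstant continuous piecewise linear function on the unit ball of $\mathbb R^d$, the answer has exact order $\epsilon\log^{2\lfloor r/2\rfloor}(1/\epsilon)$. Here $r\le d$ is the least integer such that the function is a linear combination of maxima of $r+1$ affine functions. In particular, only even powers of the logarithm occur. We also find the sharp dependence on the number of linear pieces, and the exact order of the norm that a shallow network needs to approximate a deep one. Applications are given to causal effect estimation and fair representation learning. In the latter, smoothness of the prediction head can hurt: its hinge disparity can be of order $\epsilon^{2/(d+1)}$.

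## 1 Introduction

A small distance between two probability measures is useful to the extent that it controls the quantities one later computes from them. An integral probability metric (IPM),
$$d_{\mathcal F}(\mathcal P,\mathcal Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(\mathcal P-\mathcal Q)\Big|,$$
controls its own discriminators by definition. When $\mathcal F$ is small, the main question is what else it controls.

Park et al. (2025) study the ReLU-IPM on the unit ball $\mathbb B^d$, whose discriminators are single neurons:
$$\mathcal F_{\rm ReLU}=\{z\mapsto(\theta^\top z+\mu)_+:\ \theta\in\mathbb S^{d-1},\ \mu\in[-1,1]\}.$$
They show that a ReLU-IPM of size $\epsilon$ forces the two means of a $\beta$-Hölder function to agree within $O(\epsilon)$ if $\beta>(d+3)/2$, and within $O(\epsilon^{2\beta/(d+3)})$ if $\beta<(d+3)/2$.

The functions applied to balanced covariates or to a fair representation are often ReLU networks themselves. Even a prediction head with one hidden layer gains a second one when it is composed with a hinge fairness criterion. Such functions have $\beta=1$, so the guarantee is only $\epsilon^{2/(d+3)}$. This raises the following question. *If no single neuron can tell two distributions apart, how well can a given network of such neurons do?*

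The aim of this paper is to answer this question for every network. The worst-case gap has exact order
$$\epsilon\,\log^{2\lfloor r/2\rfloor}(1/\epsilon),$$
where $r\le d$ is a combinatorial invariant of the function that the network computes. For example, the maximum of two coordinates has rate $\epsilon$. The maximum of three or four has rate $\epsilon\log^2(1/\epsilon)$, and the maximum of five or six has rate $\epsilon\log^4(1/\epsilon)$. The logarithms remain when both distributions have smooth, nearly uniform densities.

By duality, a shallow network approximates the same function to accuracy $\delta$ with norm of exact order $\log^{2\lfloor r/2\rfloor}(1/\delta)$. Earlier work shows that exact representation can require infinite norm, and general approximation theorems give norms polynomial in $1/\delta$. To our knowledge, the true growth was not known even for $\max(0,z_1,z_2)$.

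Section 2 reviews earlier results, and Section 3 states the main theorems. Sections 4 and 5 apply them to causal inference and to fair representation learning, and Section 6 concludes. The main proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A function on $\mathbb R^d$ is *continuous piecewise linear* (CPL) if it is continuous and is affine on each cell of some finite hyperplane arrangement. Every ReLU network is CPL. The Fourier transform is $\hat h(\xi)=\int h(z)e^{-\mathrm i\xi^\top z}dz$.

## 2 Review of existing results

**Comparison of IPMs.** Single-neuron discriminators also define the Radon–Kolmogorov–Smirnov test of Paik et al. (2023). The Hölder comparison of Park et al. (2025) rests on approximation results of Yang and Zhou (2024), which refine those of Bach (2017). Related comparisons for sliced Wasserstein distances are given by Bobkov and Götze (2024) and Niles-Weed and Shkrob (2026). For Lipschitz functions, all of these have exponents that decay with $d$. Domingo-Enrich (2022) shows that deeper discriminators can be exponentially stronger as $d$ grows. We study the complementary regime, in which $d$ is fixed and $\epsilon\to0$.

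**Shallow representation of CPL functions.** Ongie et al. (2020) express the norm of an infinitely wide shallow network through the Laplacian and the Radon transform, and exhibit CPL functions of infinite norm. E and Wojtowytsch (2022) obtain further obstructions from singular sets. McCarty (2023) proves that a CPL function of finite norm is a finite shallow network. Our upper bound follows the Laplacian viewpoint of Ongie et al. (2020).

**Maxima of affine functions.** Wang and Sun (2005) prove that every CPL function on $\mathbb R^r$ is a linear combination of maxima of $r+1$ affine functions. Koutschan et al. (2024) characterize the least number of arguments needed for a given function through iterated jumps of its gradient. We use their characterization, and reproduce its proof in the local form that we need.

**Fourier analysis.** Powers of a logarithm are familiar from the Lebesgue constants of polyhedra (see Liflyand, 2006). Our lower bound uses the classical fact that an odd Calderón–Zygmund kernel has a bounded Fourier transform. For smooth heads we use a decomposition into thin plates, in the manner of Seeger et al. (1991).

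## 3 ReLU-IPM and deep ReLU networks

### 3.1 Definition

For a continuous function $f$, define its *modulus*
$$\omega_f(\epsilon)=\sup\Big\{\Big|\int f\,d(\mathcal P-\mathcal Q)\Big|:\ d_{\mathcal F_{\rm ReLU}}(\mathcal P,\mathcal Q)\le\epsilon\Big\},$$
where $\mathcal P$ and $\mathcal Q$ range over probability measures on $\mathbb B^d$.

The *order* of a CPL function $f$ is the least $r\ge0$ such that, on $\mathbb B^d$,
$$f(z)=\text{an affine function}+\sum_j f_j(A_jz)\tag{1}$$
for finitely many matrices $A_j\in\mathbb R^{r\times d}$ and CPL functions $f_j$ on $\mathbb R^r$. By Wang and Sun (2005), this is also the least $r$ such that $f$ is, on $\mathbb B^d$, a linear combination of maxima of $r+1$ affine functions.

We always have $r\le d$, and $r\le1$ means that $f$ is a network with one hidden layer. The function $\max(z_1,\dots,z_k)$ has order $k-1$; see Remark 3 in Appendix A.

### 3.2 Theoretical studies of the modulus

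The following theorem is our main result. Its proof is given in Appendix B.2.

**Theorem 1 (Exact modulus of a ReLU network).** *Let $f$ be a CPL function of order $r$ that is not constant on $\mathbb B^d$. Then, with constants depending on $f$,*
$$\omega_f(\epsilon)\asymp\epsilon\log^{2\lfloor r/2\rfloor}(1/\epsilon)\qquad\text{as }\epsilon\to0.$$
*For any fixed integer $b\ge0$, the lower bound is attained, up to a constant, with $\mathcal Q$ uniform on $\mathbb B^d$ and the density of $\mathcal P$ within $\sqrt\epsilon$ of that of $\mathcal Q$ in the $C^b$ norm.*

**Remark 1.** The parity has a simple source. A corner of codimension $k$ is a superposition of ridge functions, whose directions carry the weight $dt_2\cdots dt_k/(t_2\cdots t_k)$. Truncating this weight costs $k-1$ logarithms. For odd $k$, the ridge profile is a single kink. For even $k$, it is the Hilbert transform of a kink, which costs one more logarithm.

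The upper bound is uniform over networks of a given size. Let $\mathcal G_M$ be the class of 1-Lipschitz functions that are affine on each of at most $M$ simplices, which have disjoint interiors and cover $2\mathbb B^d$. The simplices may depend on the function and may be arbitrarily thin.

**Theorem 2 (ReLU-IPM bounds the IPM of deep networks).** *There are constants $C_d,c_d>0$ such that the following hold for $0<\epsilon\le1/2$.*

*(i) For all $M\ge1$, if $d_{\mathcal F_{\rm ReLU}}(\mathcal P,\mathcal Q)\le\epsilon$, then*
$$d_{\mathcal G_M}(\mathcal P,\mathcal Q)\le C_d\,M\,\epsilon\log^{2\lfloor d/2\rfloor}(1/\epsilon).$$

*(ii) If $d\ge2$ and $C_d\le M\le\epsilon^{-c_d}$, then some network $f\in\mathcal G_M$ with two hidden layers satisfies*
$$\omega_f(\epsilon)\ge c_d\,M\,\epsilon\log^{2\lfloor d/2\rfloor}(1/\epsilon).$$

The two parts are proved in Appendices B.1 and B.3. The cells into which $W$ hyperplanes cut a simplex can be triangulated with $O(W^d)$ simplices (Matoušek, 2002, Chapter 6). Hence part (i) covers all 1-Lipschitz ReLU networks with $D$ hidden layers of width $W$, with $M=(C_d'W^d)^D$. For a fixed architecture, the IPM of these networks therefore exceeds the ReLU-IPM by at most a polylogarithmic factor.

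### 3.3 The norm of a shallow approximation

For $1\le p\le\infty$, let
$$V_{f,p}(\delta)=\inf\Big\{\sum_{j\ge1}|a_j|:\ \Big\|f-a_0-\sum_{j\ge1}a_jh_j\Big\|_{L^p(\mathbb B^d)}\le\delta,\ \ h_j\in\mathcal F_{\rm ReLU}\Big\},$$
where the sums are finite but of unrestricted length.

**Corollary 3 (Norm cost of removing depth).** *For $f$ as in Theorem 1 and every $1\le p\le\infty$,*
$$V_{f,p}(\delta)\asymp\log^{2\lfloor r/2\rfloor}(1/\delta)\qquad\text{as }\delta\to0.$$

The proof is in Appendix B.4. The corollary makes the theorem of McCarty (2023) quantitative. A CPL function is either a finite shallow network on the ball, or it requires norm at least of order $\log^2(1/\delta)$.

## 4 Application 1: Estimation of causal effects

Consider $n$ independent copies of $(X,T,Y)$, with covariates $X\in\mathbb B^d$ and a binary treatment $T$. Assume unconfoundedness, a propensity score bounded away from 0 and 1, and square-integrable potential outcomes with bounded conditional variances. Let $m_0(x)=\mathbb E(Y(0)\mid X=x)$.

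The ReLU-CB estimator of the average treatment effect on the treated (ATT) reweights the controls. Its capped weights $\hat w$ minimize the ReLU-IPM between the weighted control covariates $\widehat{\mathcal P}_0^{\hat w}$ and the treated covariates $\widehat{\mathcal P}_1$. Without using any smoothness of $m_0$, Park et al. (2025, Appendix B.4) show that
$$d_{\mathcal F_{\rm ReLU}}(\widehat{\mathcal P}_0^{\hat w},\widehat{\mathcal P}_1)=O_p(n^{-1/2}),\qquad
\widehat{\rm ATT}-{\rm ATT}=\int m_0\,d(\widehat{\mathcal P}_1-\widehat{\mathcal P}_0^{\hat w})+O_p(n^{-1/2}).$$
Applying Theorem 1 to the integral gives the following.

**Corollary 4.** *If $m_0$ is a CPL function of order $r$, then*
$$\widehat{\rm ATT}-{\rm ATT}=O_p\big(n^{-1/2}\log^{2\lfloor r/2\rfloor}n\big).$$

For these outcome models, the Hölder comparison gives $O_p(n^{-1/(d+3)})$.

## 5 Application 2: Fair representation learning

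Let a representation $h$ with values in $\mathbb B^d$ have laws $\mathcal P_0^h$ and $\mathcal P_1^h$ in two sensitive groups. Following Kim et al. (2022) and Park et al. (2025), the disparity of a prediction head $g$ under a fair function $\phi$ is
$$\Delta{\rm DP}_\phi(g\circ h)=\Big|\int\phi\circ g\;d(\mathcal P_0^h-\mathcal P_1^h)\Big|.$$
The best guarantee that follows from $d_{\mathcal F_{\rm ReLU}}(\mathcal P_0^h,\mathcal P_1^h)\le\epsilon$ is thus $\omega_{\phi\circ g}(\epsilon)$.

### 5.1 ReLU heads

If $g$ is a ReLU network of any depth and $\phi$ is the hinge $(1-t)_+$, then $\phi\circ g$ is CPL. Theorem 1 gives the exact order of the guarantee, which is always nearly linear in $\epsilon$.

The largest order, $r=d$, already occurs for heads with one hidden layer. Suppose that exactly $d-1$ hidden units switch at an interior point where $g=1$. Suppose also that they have linearly independent input weights and nonzero output weights, and that $g$ has nonzero slope there along the line on which they all switch. In suitable affine coordinates near that point,
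$$\phi\circ g=\Big(y_1-\sum_{i=2}^da_i(y_i)_+\Big)_+,\qquad a_i\ne0.$$
This has order $d$ by Remark 3.

### 5.2 Smooth heads

One might expect a smooth head to be safer. The next theorem, proved in Appendix B.5, shows that it can be much worse. We place the kink of the hinge at zero.

**Theorem 5 (Hinge disparity of a curved head).** *Let $d\ge2$ and $g\in C^\infty(\mathbb R^d)$, with $\nabla g\neq0$ on $\{g=0\}\cap\mathbb B^d$. Suppose that $\{g=0\}$ has nonzero Gauss–Kronecker curvature at some interior point of $\mathbb B^d$. Then*
$$\omega_{g_+}(\epsilon)\asymp\epsilon^{2/(d+1)}\qquad\text{as }\epsilon\to0.$$

**Remark 2.** Theorem 5(i) of Park et al. (2025) states a bound linear in $\epsilon$ for every Lipschitz $\phi$ and every sufficiently smooth head. The example $\phi(t)=t_+$, $g(z)=c(|z|^2-1/4)$ shows that this needs a further hypothesis. The proof there bounds the gap of $\phi\circ g$ by a multiple of the gap of $g$, which Lipschitz continuity of $\phi$ does not imply. The conclusion does hold when $\phi\circ g$ itself has the stated smoothness.

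## 6 Conclusion

We determined how well the ReLU-IPM controls each ReLU network. The loss relative to a single neuron is an even power of a logarithm, fixed by the order of the network. A kink along a curved surface costs a power of $\epsilon$ instead.

Three questions remain. (1) We do not know whether $\omega_f(\epsilon)$ divided by its rate has a limit, or whether such a limit can be expressed through the iterated jumps of $f$. (2) We have not tracked how the constants depend on $d$. (3) Corollary 4 is only an upper bound, and its logarithm may be removable.

## Appendix A. Definitions and auxiliary lemmas

Throughout, $\nu$ denotes a compactly supported finite signed measure of total mass zero, and $\|\nu\|_1$ is its total variation. Put
$$\|\nu\|_{\rm R}=\sup_{|\theta|=1,\ \mu\in\mathbb R}\Big|\int(\theta^\top z+\mu)_+\,d\nu\Big|.$$
If $\nu$ is supported in $\mathbb B^d$, the values $|\mu|>1$ add nothing to the supremum. Hence $\omega_f(\epsilon)$ is the supremum of $|\int f\,d\nu|$ over all *admissible* $\nu$, meaning those on $\mathbb B^d$ with $\|\nu\|_{\rm R}\le\epsilon$ and $\|\nu\|_1\le2$. For an affine map $A$ between Euclidean spaces, the image measure satisfies
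$$\|A_\#\nu\|_{\rm R}\le{\rm Lip}(A)\,\|\nu\|_{\rm R}.\tag{2}$$

If $m=\hat h$ with $h\in L^1(\mathbb R)$, write $\|m\|_{\rm A}=\|h\|_{L^1}$. This norm is submultiplicative and invariant under dilations of $m$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|m\|_{\rm A}\le\|m\|_{L^2}+\|m'\|_{L^2}.\tag{3}$$

**Lemma 1 (Ridge functions).** *Suppose that $m$ and $\lambda^{-2}m$ are integrable, and let $w(u)=\frac1{2\pi}\int\lambda^{-2}m(\lambda)e^{\mathrm i\lambda u}d\lambda$. For every affine function $\ell$,*
$$\Big|\int w(\ell)\,d\nu\Big|\le|\nabla\ell|\,\|m\|_{\rm A}\,\|\nu\|_{\rm R}.$$

*Proof.* We have $\|w''\|_{L^1}=\|m\|_{\rm A}$. For $u\ge-T$,
$$w(u)=w(-T)+w'(-T)(u+T)_++\int_{-T}^\infty(u-t)_+w''(t)\,dt.$$
Put $u=\ell(z)$, integrate against $\nu$, and let $T\to\infty$. The Riemann–Lebesgue lemma gives $w'(-T)\to0$. ∎

**Lemma 2 (Smooth bumps).** *If $\Psi$ is smooth and supported in $R\,\mathbb B^d$, then $|\int\Psi\,d\nu|\le C_{d,R}\|\Psi\|_{C^{d+3}}\|\nu\|_{\rm R}$, whatever the support of $\nu$.*

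*Proof.* Fourier inversion in polar coordinates writes $\Psi(z)$ as a constant multiple of $\int_{\mathbb S^{d-1}}w_\theta(\theta^\top z)\,d\theta$. Here $w_\theta$ is as in Lemma 1, with $m(\lambda)=|\lambda|^{d+1}\hat\Psi(\lambda\theta)$. Both $\hat\Psi(\xi)$ and its gradient are bounded by $C_{d,R}\|\Psi\|_{C^{d+3}}(1+|\xi|)^{-d-3}$. Now apply (3) and Lemma 1. ∎

**Flags and jumps.** A function on an affine subspace $H$ is *piecewise constant* if it is locally constant outside finitely many hyperplanes of $H$. We identify functions that agree almost everywhere. The jump of such a function across a hyperplane $H'$ of $H$ is piecewise constant on $H'$, and it vanishes for all but finitely many $H'$.

A *flag* of length $k\geq1$ is a chain $\mathcal H=(H_1\supset\dots\supset H_k)$ of affine subspaces of $H_0=\mathbb R^d$ with ${\rm codim}\,H_j=j$. Let $e_j$ be a unit normal to $H_j$ inside $H_{j-1}$. For a CPL function $f$, take the jump of $\partial_{e_1}f$ across $H_1$, then the jump of the result across $H_2$, and so on, each time in the direction $e_j$. This gives a piecewise constant function $J_{\mathcal H}f$ on $H_k$.

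The flag is *active* if $J_{\mathcal H}f$ does not vanish identically on $H_k\cap{\rm int}\,\mathbb B^d$. There are finitely many active flags, and every initial segment of an active flag is active. The next lemma is a local form of Theorem III.5 of Koutschan et al. (2024), with essentially their proof.

**Lemma 3.** *The order of $f$ is the largest length of an active flag, or zero if there is none.*

*Proof.* Each summand $f_j(A_jz)$ in (1) is invariant under translation by a subspace $V$ of dimension at least $d-r$. Its successive jumps remain $V$-invariant as long as $V$ is parallel to the members of the flag. The jump vanishes at the first member to which $V$ is not parallel. Every flag of length $r+1$ has such a member, so none is active.

For the converse, we use induction on the number of active flags. The gradient of a continuous function jumps only in the normal direction, so $f$ is affine on the ball if no flag is active. Otherwise, let $\mathcal H$ be an active flag of the largest length $k$. Then $J_{\mathcal H}f$ has no jumps in the convex set $H_k\cap{\rm int}\,\mathbb B^d$, so it is constant there.

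Choose $z_0$ in this set so that every hyperplane of the arrangement of $f$ through $z_0$ contains $H_k$. Let $f_0$ agree with $f$ near $z_0$, with $f_0(z_0+\cdot)-f(z_0)$ positively homogeneous. The derivatives of $f_0$ parallel to $H_k$ have no jumps, so they are constant. Thus $f_0$ has order at most $k$.

Dilations about $z_0$ preserve $\nabla f_0$. The finitely many flags along which $f_0$ has a nonzero jump therefore pass through $z_0$, and their jumps are nonzero arbitrarily near $z_0$. Hence they are active for $f$. Moreover, $J_{\mathcal H}f_0$ is the same constant as $J_{\mathcal H}f$. So the active flags of $f-f_0$ form a proper subset of those of $f$, and the induction is complete. ∎

**Remark 3.** Suppose that near an interior point, the jump of $\partial_{e_1}f$ across $H_1$ is a nonzero multiple of the indicator of an orthant, cut out by $k-1$ linearly independent inequalities that are tight at that point. Turning these inequalities into equalities one at a time gives an active flag of length $k$. This applies to $\max(z_1,\dots,z_{k+1})$ with $H_1=\{z_1=z_2\}$. It also applies to $(y_1-\sum_{i=2}^ka_i(y_i)_+)_+$ with $H_1=\{y_1=0\}$, when all $a_i\neq0$.

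## Appendix B. Proofs of theoretical results

### B.1 Proof of Theorem 2(i)

For $d=1$, a function in $\mathcal G_M$ is a constant plus at most $M$ neurons with coefficients bounded by 2, and the claim follows. Let $d\ge2$, let $f\in\mathcal G_M$ with $f(0)=0$, and let $\nu$ be admissible. Put
$$N=\lceil2\log_2(1/\epsilon)\rceil,\qquad\delta=2^{-N},$$
so that $N\delta\lesssim\epsilon$. All constants in this subsection depend only on $d$.

**Step 1: passing to the Laplacian.** Fix a smooth radial probability density $\rho$ supported in $\frac12\mathbb B^d$. For any function $h$, write $h_\tau=\tau^{-d}h(\cdot/\tau)$. We have $|f-f*\rho_\delta|\le\delta$. Lemma 2, applied to $f*\rho$ times a fixed cutoff, gives $|\int f*\rho\,d\nu|\lesssim\epsilon$. It remains to treat $f*(\rho_\delta-\rho)$.

Let $\Phi$ be the smooth radial function supported in $\frac12\mathbb B^d$ with $\nabla\Phi(z)=z\rho(z)$. Differentiation gives $\partial_\tau\rho_\tau=-\tau\Delta(\Phi_\tau)$. Therefore
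$$f*(\rho_\delta-\rho)=K*\Delta f,\qquad K=\int_\delta^1\tau\,\Phi_\tau\,d\tau.$$
Let $\gamma$ be the Fourier transform of a one-dimensional marginal of $\rho$. Since $\Delta K=\rho_\delta-\rho$,
$$\hat K(\xi)=-|\xi|^{-2}\chi_0(|\xi|),\qquad\chi_0(\lambda)=\gamma(\delta\lambda)-\gamma(\lambda).$$
We will use the bounds
$$\|\chi_0\|_{\rm A}\le2,\qquad\|{\rm sgn}\cdot\chi_0\|_{\rm A}\lesssim N.\tag{4}$$
The first is immediate. For the second, write $\chi_0(\lambda)=\sum_{j=1}^N\eta(2^{-j}\lambda)$ with $\eta(\lambda)=\gamma(\lambda)-\gamma(2\lambda)$. Since $\eta$ is a Schwartz function with $\eta(0)=0$, (3) shows that $\|{\rm sgn}\cdot\eta\|_{\rm A}$ is finite.

**Step 2: reduction to products of signs.** Inside $2\mathbb B^d$, the gradient of $f$ is a sum of indicators of simplices multiplied by vectors of norm at most one. So $\Delta f$ is there a combination of the surface measures of at most $(d+1)M$ facets, with coefficients bounded by one.

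Write one facet as $\{\ell_1=0,\ \ell_2\ge0,\dots,\ell_{d+1}\ge0\}$. Here the $\ell_i$ are affine with unit gradients, and $\nabla\ell_i\perp\nabla\ell_1$ for $i\ge2$. On the hyperplane $\{\ell_1=0\}$, the indicator of the facet is $2^{-d}\prod_{i\ge2}(1+{\rm sgn}\,\ell_i)$ almost everywhere.

On this hyperplane, $\ell_2,\dots,\ell_{d+1}$ are positive multiples of barycentric coordinates, so they are never all negative. Hence $\prod_{i\ge2}(1-{\rm sgn}\,\ell_i)=0$ almost everywhere, which expresses the product of all $d$ signs through shorter products.

Consequently, inside $2\mathbb B^d$, $\Delta f$ is a combination with bounded coefficients of $O(M)$ measures which, after relabelling, have the form
$$\Lambda=\prod_{i=2}^k{\rm sgn}(\ell_i)\cdot\sigma,\qquad1\le k\le d.$$
Here $\sigma$ is surface measure on $\{\ell_1=0\}$. Factors of constant sign on $2\mathbb B^d$ can be absorbed into the coefficient, so we may assume $|\ell_i|\le4$ there for $i\ge2$. It suffices to prove
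$$\Big|\int K*\Lambda\,d\nu\Big|\lesssim\epsilon N^{2\lfloor k/2\rfloor}.\tag{5}$$

**Step 3: smoothing the signs.** Fix a smooth odd nondecreasing function $S$ with $S=0$ on $[0,\frac12]$ and $S=1$ on $[1,\infty)$. Put $\kappa(y)=S(y/\delta)-S(y/8)$. Then $\kappa$ is supported in $[-8,8]$, is bounded by one, and equals ${\rm sgn}(y)$ for $\delta\le|y|\le4$. Also
$$\hat\kappa(\xi)=\frac{\chi(\xi)}{\mathrm i\xi},\qquad\text{where }\chi=\widehat{\kappa'}\text{ and }\|\chi\|_{\rm A}\le4.$$

Let $\tilde\Lambda=\prod_{i=2}^k\kappa(\ell_i)\cdot\sigma$. A ball of radius $\tau$ meets $\{|\ell_i|\le\delta\}$ in a set of $\sigma$-measure $O(\delta\tau^{d-2})$. Therefore, on $\mathbb B^d$,
$$|K*(\Lambda-\tilde\Lambda)|\lesssim\int_\delta^1\tau\cdot\tau^{-d}\cdot\delta\tau^{d-2}\,d\tau\lesssim N\delta\lesssim\epsilon.$$
We may thus replace $\Lambda$ by $\tilde\Lambda$ in (5).

**Step 4: decomposition into ridge functions.** Fourier inversion gives
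$$K*\tilde\Lambda(z)=(2\pi)^{-k}\int_{\mathbb R^k}\hat K\Big(\sum_{i=1}^k\xi_i\nabla\ell_i\Big)\prod_{i=2}^k\hat\kappa(\xi_i)\;e^{\mathrm i\sum_{i=1}^k\xi_i\ell_i(z)}\,d\xi.$$
By their definitions, both $\hat K(\xi)$ and $\hat\kappa(\xi)$ are $O((1+\delta|\xi|)^{-3})$. Since $|\sum_i\xi_i\nabla\ell_i|\ge|\xi_1|$, the integrand is $O(\prod_{i=1}^k(1+\delta|\xi_i|)^{-3})$.

Consider the cone on which $|\xi_i/\xi_1|\notin[\delta^{d+1},\delta^{-d-1}]$ for some $i\ge2$. After rescaling $\xi$ by $\delta$, we see that it contributes $O(\delta^{-k}\delta^{d+1})=O(\delta)$, uniformly in $z$.

On the rest of $\mathbb R^k$, substitute $\xi_1=\lambda$ and $\xi_i=\lambda t_i$, with Jacobian $|\lambda|^{k-1}$. Put $\ell_t=\ell_1+\sum_{i\ge2}t_i\ell_i$ and $a_t=|\nabla\ell_t|\ge1$. We obtain
$$K*\tilde\Lambda=(2\pi)^{1-k}\int_{\delta^{d+1}\le|t_i|\le\delta^{-d-1}}w_t(\ell_t)\,dt_2\cdots dt_k+O(\delta),$$
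where $w_t$ is the function of Lemma 1 associated with
$$m_t(\lambda)=-a_t^{-2}\,{\rm sgn}(\lambda)^{k-1}\,\chi_0(a_t\lambda)\prod_{i=2}^k\frac{\chi(t_i\lambda)}{\mathrm it_i}.$$
Submultiplicativity and dilation invariance give
$$a_t\|m_t\|_{\rm A}\lesssim\|{\rm sgn}^{k-1}\chi_0\|_{\rm A}\prod_{i=2}^k|t_i|^{-1}.$$
Applying Lemma 1 and integrating over $t$ yields
$$\Big|\int K*\tilde\Lambda\,d\nu\Big|\lesssim\epsilon N^{k-1}\|{\rm sgn}^{k-1}\chi_0\|_{\rm A}+\delta.$$
By (4), this is $O(\epsilon N^{k-1})$ for odd $k$ and $O(\epsilon N^k)$ for even $k$. This proves (5). ∎

### B.2 Proof of Theorem 1

**Upper bound.** In (1), rescale so that each $A_j$ has operator norm at most one. By (2), the image of an admissible measure under $A_j$ is admissible on $\mathbb B^r$. Each $f_j$ is a multiple of a member of some class $\mathcal G_M$ in dimension $r$, so Theorem 2(i) applies to it. The affine part contributes $O(\epsilon)$.

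**Lower bound.** Let $\mathcal Q$ be uniform on $\mathbb B^d$. If $r\le1$, choose a smooth $v$, compactly supported in the open ball, with $\int v=0$ and $\int fv\ne0$. Then $d\mathcal P=d\mathcal Q+c\epsilon v\,dz$ works for a small constant $c$.

Now suppose that $s=2\lfloor r/2\rfloor\ge2$. For all large $N$, we construct a smooth $v$, compactly supported in the open ball, such that
$$\int v=0,\qquad\int fv=JN^s,\qquad\|v\,dz\|_{\rm R}\lesssim1,\qquad\|v\|_{C^b}\le2^{C_bN},\tag{6}$$
where $J\ne0$ does not depend on $N$. Given this, take $N=\lfloor\log_2(1/\epsilon)/(2C_b)\rfloor$ and $d\mathcal P=d\mathcal Q+c\epsilon v\,dz$. For a small constant $c$ and all small $\epsilon$, this is a probability measure with all the required properties.

**Step 1: local coordinates.** By Lemma 3, there is an active flag $\mathcal H$ of length $s$. Choose $z_0\in H_s\cap{\rm int}\,\mathbb B^d$ so that $J=J_{\mathcal H}f(z_0)\ne0$ and every hyperplane of the arrangement through $z_0$ contains $H_s$. Complete $e_1,\dots,e_s$ to an orthonormal basis, and put $y_i=e_i^\top(z-z_0)$.

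Near $z_0$, the arrangement consists of the zero sets of finitely many linear forms in $y_1,\dots,y_s$. If $R$ is large, each of these forms has the sign of its last term with nonzero coefficient throughout the region
$$\mathcal R=\{R|y_i|<|y_{i+1}|\ \text{ for }1\le i<s\}.$$
So, in $\mathcal R$ and near $z_0$, the derivative $\partial_{e_1}f$ depends only on the sign vector $\varsigma$ of $(y_1,\dots,y_s)$. If its values are denoted by $c_\varsigma$, then
$$J=\sum_{\varsigma\in\{\pm1\}^s}\varsigma_1\cdots\varsigma_s\,c_\varsigma.\tag{7}$$

**Step 2: the perturbation.** Fix a smooth even function $\psi_{\rm e}$ supported in $[-1,1]$, with $\psi_{\rm e}(0)=1$. Fix a smooth odd function $\psi_{\rm o}$ supported in $\{1\le|y|\le2\}$, with $\int_0^\infty\psi_{\rm o}=1$. For $1\le i\le s$, let $I_i$ consist of the $N$ integers $j$ with
$$(2s-2i+1)N<j\le(2s-2i+2)N.$$
Define
$$u_1(y)=\sum_{j\in I_1}\psi_{\rm e}(2^jy),\qquad u_i(y)=\sum_{j\in I_i}2^j\psi_{\rm o}(2^jy)\quad(2\le i\le s),$$
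$$v=u_1''(y_1)\,u_2(y_2)\cdots u_s(y_s)\,\zeta(y_{s+1},\dots,y_d).$$
Here $\zeta$ is a fixed smooth probability density supported close to the origin, and it is omitted if $s=d$. The first and last properties in (6) are clear.

On the support of $v$ we have $|y_{i+1}|\ge2^N|y_i|$ and $y_{i+1}\neq0$ for $i<s$. So the support lies in $\mathcal R$ for large $N$. Integrating by parts twice in $y_1$ produces $u_1(0)=N$ times the jump of $\partial_{e_1}f$ at $y_1=0$. Each other $u_i$ has integral $N$ over the positive half-line and $-N$ over the negative one. By (7), $\int fv=JN^s$.

**Step 3: the response of a single neuron.** Write a neuron as $(\theta^\top y+\mu)_+$ with $|\theta|=1$. If $\theta_1=0$, its integral against $v$ vanishes. Otherwise, use
$$\int(\theta_1y_1+a)_+\,u_1''(y_1)\,dy_1=|\theta_1|\,u_1(-a/\theta_1).$$
Put $t_i=\theta_i/\theta_1$. For fixed $y_{s+1},\dots,y_d$, the integral of the neuron against $u_1''u_2\cdots u_s$ equals $|\theta_1|U(\tau)$ for some real $\tau$, where
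$$U(\tau)=\int u_1\Big(\tau-\sum_{i=2}^st_iy_i\Big)\prod_{i=2}^su_i(y_i)\,dy_2\cdots dy_s=\frac1{2\pi}\int m(\lambda)e^{\mathrm i\lambda\tau}d\lambda,$$
$$m(\lambda)=\hat u_1(\lambda)\prod_{i=2}^s\hat u_i(t_i\lambda).$$

If $h$ is a Schwartz function with $h(0)=0$, then $\sum_{j\in\mathbb Z}|h(2^{-j}\lambda)|$ is bounded in $\lambda$. Applying this to $\lambda\hat\psi_{\rm e}$, $\lambda^2\hat\psi_{\rm e}'$, $\hat\psi_{\rm o}$ and $\lambda\hat\psi_{\rm o}'$ gives
$$|\lambda\hat u_1|+|\lambda^2\hat u_1'|\lesssim1,\qquad|\hat u_i|+|\lambda\hat u_i'|\lesssim1\quad(i\ge2),$$
where the primes denote derivatives in $\lambda$. Hence $|m(\lambda)|\lesssim|\lambda|^{-1}$ and $|m'(\lambda)|\lesssim\lambda^{-2}$, uniformly in $N$ and $t$.

Because $s$ is even, $m$ has an odd number of odd factors, so $m$ is odd. Thus $U(0)=0$ and
$$|U(\tau)|=\frac1\pi\Big|\int_0^\infty m(\lambda)\sin(\lambda\tau)\,d\lambda\Big|.$$
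For $\tau\ne0$, the range $\lambda\le1/|\tau|$ contributes $O(1)$, since $|\sin(\lambda\tau)|\le\lambda|\tau|$. Integration by parts bounds the remaining range by
$$|\tau|^{-1}\Big(|m(1/|\tau|)|+\int_{1/|\tau|}^\infty|m'|\Big)\lesssim1.$$
Averaging over $\zeta$ gives $\|v\,dz\|_{\rm R}\lesssim1$, which completes (6). ∎

### B.3 Proof of Theorem 2(ii)

Let $s=2\lfloor d/2\rfloor$. For an integer $L\ge1$, let ${\rm tri}$ be the triangular wave with slopes $\pm1$ and period $1/(2L)$ that equals $y$ for $|y|\le1/(8L)$. On $[-2,2]^d$, the function
$$f(z)=d^{-1/2}\Big({\rm tri}(z_1)-\sum_{i=2}^s(z_i)_+\Big)_+$$
is a 1-Lipschitz network with two hidden layers. It is affine on each of $O(L)$ polytopes with boundedly many facets. So $f\in\mathcal G_M$ for a suitable $L\asymp M$.

Take $v$ as in Appendix B.2, in the standard coordinates and with $\zeta$ supported in a ball of radius $1/4$. Suppose that $N$ is large and $L\le2^N$, and put
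$$v_L(z)=\sum_{l=1}^Lv\Big(z-\frac l{2L}e_1\Big).$$
Since $u_1$ is supported in $|y_1|\le2^{-3N}$, the summands have disjoint supports. On each support, $f$ is the corresponding translate of $d^{-1/2}(y_1-\sum_{i=2}^s(y_i)_+)_+$. Step 2 of Appendix B.2 gives $|\int fv_L|=d^{-1/2}LN^s$.

To bound $\|v_L\,dz\|_{\rm R}$, it suffices to bound $\sum_l|U(\tau-l/(2L))|$. We have $\|\hat u_1\|_\infty+\|\hat u_1'\|_{L^1}\lesssim2^{-3N}$, and $\|\hat u_i'\|_{L^1}\lesssim N$ for $i\ge2$. Total variation is invariant under dilation, so $\|m'\|_{L^1}\lesssim N2^{-3N}$. Integration by parts now gives
$$|U(\tau)|\lesssim N2^{-3N}/|\tau|.$$
At most one $l$ satisfies $|\tau-l/(2L)|<1/(4L)$, and its term is $O(1)$. The others sum to $O(L^2N2^{-3N})=O(1)$.

Finally, $\|v_L\|_\infty\le2^{C_0N}$. Choose $N=\lfloor\log_2(1/\epsilon)/(2C_0)\rfloor$. A fixed multiple of $\epsilon v_L\,dz$ is then admissible, so $\omega_f(\epsilon)\gtrsim L\epsilon N^s$. For suitable constants, the hypothesis $C_d\le M\le\epsilon^{-c_d}$ ensures that $N$ is large and $L\le2^N$. ∎

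### B.4 Proof of Corollary 3

It suffices to prove the lower bound for $p=1$ and the upper bound for $p=\infty$.

For the lower bound, take $\mathcal P$ and $\mathcal Q$ from Theorem 1, with $\epsilon=\delta$ and $b=0$. Integrating any approximation against $\mathcal P-\mathcal Q$ gives
$$\delta\log^{2\lfloor r/2\rfloor}(1/\delta)\lesssim\delta^{3/2}+\delta\,V_{f,1}(\delta).$$

For the upper bound, write $\omega=\omega_f(\epsilon)$. By scaling, every $\nu$ on $\mathbb B^d$ satisfies
$$\Big|\int f\,d\nu\Big|\le\frac\omega\epsilon\|\nu\|_{\rm R}+\frac\omega2\|\nu\|_1.$$
Consider the convex set of shallow networks with $\sum_{j\ge1}|a_j|\le\omega/\epsilon$ and arbitrary $a_0$. By the Hahn–Banach theorem, its uniform distance from $f$ equals
$$\sup_{\|\nu\|_1\le1}\Big(\int f\,d\nu-\frac\omega\epsilon\|\nu\|_{\rm R}\Big)\le\frac\omega2,$$
where the free constant $a_0$ restricts the supremum to measures of mass zero. Take $\epsilon=\delta^2$. For small $\delta$, Theorem 1 gives $\omega\le\delta$ and $\omega/\epsilon\lesssim\log^{2\lfloor r/2\rfloor}(1/\delta)$. ∎

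### B.5 Proof of Theorem 5

**Upper bound.** Fix a smooth function $q$ with $q(t)=t_+$ for $|t|\ge1$, and put $f_j=2^{-j}q(2^jg)$. Then $|f_j-g_+|\lesssim2^{-j}$, and
$$f_{j+1}-f_j=2^{-j}\eta(2^jg),$$
where $\eta(t)=q(2t)/2-q(t)$ is supported in $[-1,1]$.

For $j$ at least a large constant $j_0$, split this difference by a smooth partition of unity on the grid of side $2^{-j/2}$. Keep only the pieces that do not vanish identically on $\mathbb B^d$. The supports of their cutoffs lie within $O(2^{-j/2})$ of the ball and inside $\{|g|\lesssim2^{-j/2}\}$. Since $\nabla g$ does not vanish there, this region has volume $O(2^{-j/2})$. So there are $O(2^{j(d-1)/2})$ pieces.

For one piece, choose $z_0\in\mathbb B^d$ at which it is nonzero. Take orthonormal coordinates $(y_1,y')$ centred at $z_0$, with $y_1$ along $\nabla g(z_0)$. Set $x=Az=(2^jy_1,2^{j/2}y')$. On the support of the cutoff we have $|y|\lesssim2^{-j/2}$, and Taylor's formula gives
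$$2^jg=|\nabla g(z_0)|\,x_1+O(1).$$
On the same set, the derivatives of $2^jg$ in $x$ of each positive order are bounded. For the first derivatives in $x'$, this uses $\nabla_{y'}g(z_0)=0$.

The piece is therefore $2^{-j}\Psi(Az)$, where the support and the derivatives of $\Psi$ are uniformly bounded. By Lemma 2 and (2), its integral against an admissible $\nu$ is $O(\epsilon)$. The same bound holds for the fixed smooth function $f_{j_0}$. Summing over $j_0\le j<N$ gives
$$\omega_{g_+}(\epsilon)\lesssim2^{-N}+\epsilon\,2^{N(d-1)/2}.$$
Choose $2^{-N}\asymp\epsilon^{2/(d+1)}$.

**Lower bound.** Put $\delta=\epsilon^{2/(d+1)}$. Near the point of nonzero curvature, the Gauss map of $\{g=0\}$ is a diffeomorphism onto an open subset of the sphere. So we can choose $L\asymp\delta^{-(d-1)/2}$ points $z_l$ in a fixed compact part of $\{g=0\}\cap{\rm int}\,\mathbb B^d$ whose normals $n_l=\nabla g(z_l)/|\nabla g(z_l)|$ are $\sqrt\delta$-separated.

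Fix a smooth $\psi$ supported in $[-1,1]$ with $\psi^{(d-1)}(0)=1$, and let $\alpha=\psi^{(d+1)}$. Then $\int\alpha=0$ and $\int t_+\alpha(t)\,dt=1$. Let $\zeta$ be a smooth radial probability density on $n_l^\perp\cong\mathbb R^{d-1}$, supported in a ball of small fixed radius $a$. Define $\nu_l$ by
$$\int h\,d\nu_l=\delta^{-1}\iint h\big(z_l+\delta x_1n_l+\sqrt\delta\,x'\big)\,\alpha(x_1)\,\zeta(x')\,dx_1\,dx'.$$
On its support, $g=\delta|\nabla g(z_l)|x_1+O(\delta a^2+\delta^2)$. Hence $\int g_+\,d\nu_l\gtrsim1$ once $a$ and $\delta$ are small. Also $\|\nu_l\|_1\lesssim1/\delta$.

Now let $h$ be a neuron with unit direction $\theta$, and let $\theta_l'$ be the component of $\theta$ orthogonal to $n_l$. Since $h$ is 1-Lipschitz and $\int\alpha=0$, we have $|\int h\,d\nu_l|\lesssim1$.

If $\theta_l'\neq0$, the integral over $x'$ smooths the ReLU at scale $\sqrt\delta\,|\theta_l'|$. The derivative of order $d+1$ of the smoothed function is $O((\sqrt\delta\,|\theta_l'|)^{-d})$. Integrating by parts $d+1$ times in $x_1$, we obtain
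$$\Big|\int h\,d\nu_l\Big|\lesssim\min\Big\{1,\ \big(\sqrt\delta/|\theta_l'|\big)^d\Big\}.$$
By separation, only $O(2^{i(d-1)})$ indices $l$ satisfy $|\theta_l'|\le2^i\sqrt\delta$, for each $i\ge0$. These bounds therefore have a bounded sum over $l$.

Thus $\nu=\sum_l\nu_l$ satisfies $\|\nu\|_{\rm R}\lesssim1$ and $\|\nu\|_1\lesssim L/\delta\asymp1/\epsilon$. A fixed multiple of $\epsilon\nu$ is admissible, and so $\omega_{g_+}(\epsilon)\gtrsim\epsilon L\asymp\epsilon^{2/(d+1)}$. ∎
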